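# Summing over the fixed points: hidden clusters and a matrix model for the active Dyson Brownian motion in the persistent limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ run-and-tumble particles of speed $v_0$ in a harmonic trap, with a logarithmic repulsion of strength $g>0$ between all pairs and no thermal noise. In the limit of rare tumbles, the stationary state is a mixture of $2^N$ fixed points which are not known individually. We show that one can sum over them exactly, for all $N$, $g$ and $v_0$. They are joint eigenvalues of explicit commuting symmetric matrices, linear in $v_0$ and $\sqrt g$. They also carry a random forest whose law depends on neither parameter, and which groups the particles like the cycles of a uniform permutation. In this limit every moment of the density is therefore a polynomial in $g$ and $v_0^2$, and the mean interaction energy does not depend on the activity. We also obtain, moment by moment, the complete $1/N$ correction to the semi-circle at any fixed $g$ and $v_0$. For any fixed nonzero tumbling rate, we deduce that the dissipated power is of order $\log N$, uniformly in $g$.

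---

**Introduction.** Stationary states of interacting active particles have no Boltzmann weight, and they can rarely be computed beyond perturbation theory. The difficulty is acute in one dimension when particles cannot cross, since persistent motion then builds strong correlations between neighbours.

A natural test case is the active Dyson Brownian motion (DBM) of Touzo, Le Doussal and Schehr [1]. With unit trap stiffness and zero temperature, its fully interacting version (their model II) reads

$$
\dot x_i=-x_i+\frac{2g}{N}\sum_{j\ne i}\frac1{x_i-x_j}+v_0\sigma_i(t),\tag{1}
$$

where the signs $\sigma_i=\pm1$ flip independently at rate $\gamma$. The Dean–Kawasaki closure fails for this model [1], and the available formulas come from linearizing in $v_0$ [2,3]. Even the persistent limit $\gamma=0^+$ requires an average over $2^N$ solutions of a nonlinear system.

Two ends of that problem are classical. For $v_0\to0$ the particles sit near the zeros of a Hermite polynomial, where the Hessian has eigenvalues $1,2,\dots,N$ [4]. Linear response then gives

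$$
\sum_i\langle\sigma_ix_i\rangle\simeq v_0h_N,\qquad h_N=1+\frac12+\dots+\frac1N .\tag{2}
$$

For $g\to0^+$ the particles form point-like clusters, located at the slopes of the convex minorant of the random walk with steps $v_0\sigma_i$. This is the setting of the theorems of Sparre Andersen and Spitzer [5]. A result of Soloff, Guntuboyina and Pitman [6] gives again $v_0h_N$, where $h_N$ is now the mean number of cycles of a random permutation. Why should a crystal and a gas of clusters produce the same number?

In this paper we show that the two are limits of one exact structure. At $\gamma=0^+$ the clusters exist for every $g$ and $v_0$, with the same statistics, and (2) is an equality throughout. We derive this from a matrix model, and then draw consequences at finite $N$, at large $N$ and for $\gamma>0$. The proofs are in the Supplementary Material.

The algebra has precedents in the theory of hyperplane arrangements. The idea that the critical points of a logarithmic potential label an orthogonal eigenbasis, with norms given by Hessians, is due to Varchenko [7]. Kummer and Vinzant [8] constructed symmetric determinantal representations for the analogous equations without a trap. With a trap, Aomoto and Forrester [9] proved that the inverse Jacobians sum to one, which is one entry of our relation (S2). At $g=0$, related sums over chambers appear in [10]. To our knowledge, the explicit matrices (8), the law of the forest and their consequences at finite activity are new.

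**General properties of the persistent limit.** Set $\kappa=2g/N>0$ and $w_i=v_0\sigma_i$. For an edge $e=\{j<k\}$ of the complete graph, write $x_e=x_j-x_k=\alpha_e\cdot x$. Then (1) reads $\dot x=w-\nabla U(x)$, where

$$
U(x)=\frac{|x|^2}2-\kappa\sum_e\log|x_e|,\qquad \mathcal H=\nabla^2U=I+\kappa\sum_e\frac{\alpha_e\alpha_e^T}{x_e^2}.\tag{3}
$$

On each of the $N!$ orderings $c$ of the particles, $U$ is strongly convex and diverges at the boundary. Hence, for any $w\in\mathbb R^N$, the equation

$$
\nabla U(x)=w\tag{4}
$$

has exactly one solution $x^c(w)$ in each ordering. For $w=0$ the solutions are the permutations of $y_i=\sqrt\kappa\,\xi_i$, where $H_N(\xi_i)=0$. One has $|y_i|\le2\sqrt g$.

We write $\mathbb E$ for the uniform average over $c$ at fixed $w$, and $\langle\cdots\rangle$ when we also average over independent signs. For observables invariant under relabelling, $\langle\cdots\rangle$ is the uniform average over the $2^N$ ordered fixed points. This is the stationary state at $\gamma=0^+$ (see Sec. V).

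Let $\rho_s$ be the mean total density, normalized to one, and let $m_p$ be its moments. Let $\rho_d$ be the difference between the mean densities of $+$ and $-$ particles. A bar denotes an arithmetic mean: $\bar w_C$ over a set $C$, and $\bar w_n$ over $\{1,\dots,n\}$.

**Hidden clusters.** For $g>0$ particles never touch, so clusters need a definition. Given $x$, draw a spanning forest $F$ of the complete graph with probability

$$
{\rm Prob}(F\,|\,x)=\frac{q(F)}{\det\mathcal H(x)}\prod_{e\in F}\frac{\kappa}{x_e^2},\tag{5}
$$

where $q(F)$ is the product of the sizes of its trees. This is the usual rooted forest measure [11], with the roots forgotten and the stiffnesses of the bonds as conductances. We call the vertex sets of the trees *clusters*.

*Result 1. Fix any $N$, $g>0$ and $w\in\mathbb R^N$. Draw $c$ uniformly, then draw $F$ from (5) at $x=x^c(w)$. The law of $F$ depends on neither $w$ nor $g$, and its clusters are distributed as the cycles of a uniform permutation. For every cluster $C$ of $F$ and every $i\in C$,*

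$$
\mathbb E[x_i\,|\,F]=\bar w_C,\qquad
\mathbb E\Big[\sum_{j\in C}(x_j-\bar x_C)^2\,\Big|\,F\Big]=\kappa\binom{|C|}2 .\tag{6}
$$

*The law of $F$ is determined by ${\rm Prob}(\emptyset)=1/N!$ and*

$$
\binom{|C|}2{\rm Prob}(F)=\sum_{e\in F,\ e\subset C}{\rm Prob}(F-e).\tag{7}
$$

On average, a cluster thus sits where the trap balances its mean velocity. It has the width of an isolated Hermite crystal of $|C|$ particles, whatever the forces applied to it. The mean number of clusters of size $n$ is exactly $1/n$. The $1/n$ law observed in [1] for point-like clusters therefore has an exact counterpart at every coupling, including in the crystal at $v_0=0$.

**Matrix model and finite $N$.** We define symmetric matrices indexed by forests. The matrix $W_i$ is diagonal, with entry $\bar w_C$, where $C$ is the cluster of $i$. The matrix $Y_i$ adds or removes one edge. If $e=\{j<k\}$ joins two clusters $A\ni j$ and $B\ni k$ of $F$, of sizes $a$ and $b$, then

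$$
(Y_i)_{F,F+e}=(Y_i)_{F+e,F}=\sqrt{\frac{\kappa ab}{a+b}}\left(\frac{\mathbf 1_{i\in A}}a-\frac{\mathbf 1_{i\in B}}b\right).\tag{8}
$$

All its other entries vanish.

*Result 2. There is a subspace $\mathcal S$ of dimension $N!$, depending only on $N$, which is invariant under all the $W_i$ and $Y_i$. For any $g>0$ and $w\in\mathbb R^N$, the restrictions to $\mathcal S$ of*

$$
X_i=W_i+Y_i,\qquad i=1,\dots,N,\tag{9}
$$

*commute, and their joint eigenvalues are the $N!$ solutions $x^c(w)$.*

From now on all matrices act on $\mathcal S$, and $\tau={\rm Tr}/N!$. The density $\rho_s$ is the mean density of states of $X_1$. This is a tight-binding model in which the activity supplies the site disorder and the repulsion supplies the hopping. For $N=2$,

$$
X_1=\begin{pmatrix}w_1&\sqrt{g/2}\\ \sqrt{g/2}&(w_1+w_2)/2\end{pmatrix},
$$

whose eigenvalues reproduce the fixed points listed in [1].

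*Result 3. At $\gamma=0^+$, for all $N$, $g>0$ and $v_0$, the moment $m_{2p}$ is a homogeneous polynomial of degree $p$ in $(g,v_0^2)$. One has*

$$
\int x\rho_d\,dx=\frac{v_0h_N}N,\qquad m_2=g\,\frac{N-1}N+v_0^2\,\frac{h_N}N,\tag{10}
$$

$$
m_4=g^2\frac{(N-1)(2N-3)}{N^2}+8gv_0^2\,\frac{h_N-1}N+\frac{v_0^4}N\sum_{n=1}^N\frac{3n-2}{n^3}.\tag{11}
$$

*The interaction energy and the response matrix $\partial x/\partial w=\mathcal H^{-1}$ satisfy*

$$
\Big\langle\sum_e\log|x_e|\Big\rangle=\sum_e\log|y_e|,\qquad
\big\langle\det(z-\mathcal H^{-1})\big\rangle=\prod_{k=1}^N\Big(z-\frac1k\Big).\tag{12}
$$

The weak-noise expansion of each moment therefore terminates. At $v_0=0$ the last identity gives back the integer spectrum of [4]. Its proof shows that these integers come from the factors of $t(t+1)\cdots(t+N-1)$, which counts permutations by their cycles. This explains the coincidence (2).

Since Result 2 holds for any $w$, other velocity distributions can be treated. For independent Cauchy velocities of scale $v$, Lloyd's argument [12] gives the whole mean density at any $N$ and $g$:

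$$
\rho_s(x)=\frac1{\pi N}\sum_i\frac{v}{(x-y_i)^2+v^2}.\tag{13}
$$

**Large $N$ limit.** We return to $w_i=\pm v_0$, still at $\gamma=0^+$. The two scaling forms proposed in [1] correspond to the two terms of (9). If $N\to\infty$ with $Ng/v_0^2\to\infty$, the hopping dominates and the law of $x/\sqrt g$ tends to the semi-circle on $[-2,2]$. If instead $Ng/v_0^2\to0$, the disorder dominates and the law of $\sqrt N x/v_0$ tends to

$$
\phi(z)=\int_0^1du\,\sqrt{\frac u{2\pi}}\,e^{-uz^2/2}\ \underset{|z|\to\infty}{\simeq}\ |z|^{-3}.\tag{14}
$$

At fixed $g$ and $v_0$ we can go further. Let $G_N(z)=\int dx\,\rho_s(x)/(z-x)$, let $r=\sqrt{z^2-4g}$, and let $G_{sc}=(z-r)/2g$.

*Result 4. Take $\gamma=0^+$ and fix $g>0$ and $v_0$. As $N\to\infty$, coefficient by coefficient in the expansion in $1/z$,*

$$
\begin{aligned}
N(G_N-G_{sc})={}&\sum_{n=1}^N\Big\langle\frac z{r^2-\bar w_n^2}-\frac z{r^2}\Big\rangle-\frac{z-r}{2r^2}\Big(1-\frac{v_0^2}{r^2}\Big)\\
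&-\frac{3v_0^2}r\,\partial_z\Big(\frac1r\log\frac{2r}{z+r}\Big)+o(1).
\end{aligned}\tag{15}
$$

No smallness of $v_0^2/g$ is assumed. The $n$-th term of the sum is the Stieltjes transform of a transfer of unit total weight from the edges $\pm2\sqrt g$ to the points $\pm\sqrt{4g+\bar w_n^2}$. This sum contains all powers of $v_0$ beyond the second, as well as a logarithmically growing term $v_0^2h_Nz/r^4$. The coefficients of $z^{-3}$ and $z^{-5}$ in (15) agree with (10) and (11), which are derived by a different route.

**Effect of $\gamma>0$.** The sum rules also constrain the state with tumbles.

*Result 5. For any $N$ and any $g,v_0,\gamma>0$, the stationary state of (1) satisfies*

$$
\int x\rho_d\,dx=\eta\,\frac{v_0h_N}N,\qquad m_2=g\frac{N-1}N+\eta\,\frac{v_0^2h_N}N,\qquad \sum_i\langle\dot x_i^2\rangle=2\gamma\eta\,v_0^2h_N,\tag{16}
$$

*with a common factor $\eta$ which obeys*

$$
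\frac1{2(1+\gamma)}\le\eta\le2,\qquad|\eta-1|\le2\sqrt\gamma .\tag{17}
$$

At fixed $\gamma$ and $v_0$, the power dissipated by the whole gas is thus of order $\log N$, whereas it is of order $N$ for independent particles. The bounds are uniform in $g$, so they cover the crystal, the semi-circle regime and the clustered regime. They also suggest that the decay close to $N^{-3/4}$, measured in [1] for the related quantity $\int_0^\infty\rho_d\,dx$, is an effective form of $\log N/N$.

**Conclusion.** In the persistent limit, the Hermite crystal and the convex minorant are the two terms of one matrix. Ref. [1] asked whether the active DBM has a matrix model. Equation (9) provides one, of size $N!$, for the statics of model II, but it does not describe the dynamics. Two problems remain open. One is a closed form for the density in the crossover $g\sim v_0^2/N$, now a question about a density of states. The other is the value of $\eta$ at $\gamma>0$.

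---

# Supplementary Material

## I. Construction of the matrix model

### A. Orthogonality

Apply the matrix-tree theorem to the complete graph with one extra vertex, joined to all others by edges of weight one. For arbitrary numbers $t_e$, this gives

$$
\det\Big(I+\sum_et_e\alpha_e\alpha_e^T\Big)=\sum_Fq(F)\prod_{e\in F}t_e.\tag{S1}
$$

In particular (5) is normalized. For $x$ with distinct coordinates, define a vector $\omega(x)$ indexed by forests:

$$
\omega_F(x)=\sqrt{q(F)}\prod_{e\in F}\frac{\sqrt\kappa}{x_e}.
$$

By (S1),

$$
\omega(x)\cdot\omega(x')=\det M,\qquad M=I+\kappa\sum_e\frac{\alpha_e\alpha_e^T}{x_ex'_e}.
$$

Since $\nabla U(x)=x-\kappa\sum_e\alpha_e/x_e$, the same matrix satisfies

$$
\nabla U(x)-\nabla U(x')=M(x-x').
$$

If $x\ne x'$ both solve (4), then $M$ is singular. Hence, for any $w$, the $N!$ vectors

$$
\psi^c=\frac{\omega(x^c)}{\sqrt{\det\mathcal H(x^c)}}
$$

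are orthonormal.

### B. Completeness

For a partition $\pi$ of $\{1,\dots,N\}$, let $P_\pi$ be the coordinate projector on the forests whose clusters are the blocks of $\pi$. Let $\mathcal S_\pi$ be the span of the vectors $P_\pi\omega(x)$ as $x$ varies, and put $\mathcal S=\bigoplus_\pi\mathcal S_\pi$. These spaces do not involve $w$. They do not involve $\kappa$ either, since it enters $P_\pi\omega$ as an overall factor.

The dimension of $\mathcal S_\pi$ equals that of the span of the functions $\prod_{e\in F}x_e^{-1}$, over forests with partition $\pi$. For trees on $n$ vertices, this span has dimension at most $(n-1)!$. Indeed, if $J$ is the set of neighbours of the vertex $n$, then

$$
\prod_{j\in J}\frac1{x_n-x_j}=\sum_{j\in J}\frac1{x_n-x_j}\prod_{k\in J\setminus j}\frac1{x_j-x_k}.
$$

This reduces any tree to trees in which $n$ is a leaf, attached to one of $n-1$ vertices, and the bound follows by induction.

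Therefore $\dim\mathcal S_\pi\le\prod_{C\in\pi}(|C|-1)!$, which is the number of permutations with cycle partition $\pi$. Summing over $\pi$ gives $\dim\mathcal S\le N!$. But $\mathcal S$ contains the $N!$ orthonormal vectors $\psi^c$. All these bounds are thus equalities, and

$$
\sum_c\psi^c_F\psi^c_{F'}=\Pi_{FF'},\tag{S2}
$$

where $\Pi$ is the orthogonal projector on $\mathcal S$. The right side is independent of $w$ and $\kappa$. It vanishes when $F$ and $F'$ have different partitions.

### C. The eigenvalue equation

Let $x$ solve (4), and let $C$ be the cluster of $i$ in $F$. When we average (4) over $C$, the internal forces cancel, so

$$
x_i=\bar w_C+\frac\kappa{|C|}\sum_{j\in C,\,k\notin C}\frac1{x_j-x_k}+(x_i-\bar x_C).\tag{S3}
$$

Write each $x_i-x_l$, for $l\in C$, as a sum along the path from $i$ to $l$ in the tree. Averaging over $l$ gives

$$
x_i-\bar x_C=\sum_{e\in F,\ e\subset C}\frac{ab}{a+b}\Big(\frac{\mathbf 1_{i\in A}}a-\frac{\mathbf 1_{i\in B}}b\Big)x_e,\tag{S4}
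$$

where $A\ni j$ and $B\ni k$ are the two parts of $C$ left by removing $e=\{j<k\}$.

Whenever an edge $e$ joins two clusters of sizes $a$ and $b$ in a forest $F'$, we have

$$
x_e\,\omega_{F'+e}=\sqrt{\frac{\kappa(a+b)}{ab}}\;\omega_{F'} .
$$

Multiply (S3) by $\omega_F$. The second term becomes $\sum_e(Y_i)_{F,F+e}\,\omega_{F+e}$. By (S4), the third becomes

$$
(x_i-\bar x_C)\,\omega_F=\sum_{e\in F,\ e\subset C}(Y_i)_{F,F-e}\,\omega_{F-e}.\tag{S5}
$$

Hence $X_i\psi^c=x_i^c\psi^c$. The $\psi^c$ form a basis of $\mathcal S$, so the $X_i$ preserve $\mathcal S$ and commute on it. Each $W_i$ is a combination of the $P_\pi$ and also preserves $\mathcal S$, hence so does $Y_i$. This proves Result 2.

## II. Law of the forest

The joint law of $(c,F)$ is $(\psi^c_F)^2/N!$. By (S2),

$$
{\rm Prob}(F)=\frac{\Pi_{FF}}{N!},\qquad{\rm Prob}(\pi)=\tau(P_\pi)=\frac1{N!}\prod_{C\in\pi}(|C|-1)!\,.
$$

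This proves the first assertions of Result 1, and gives ${\rm Prob}(\emptyset)=1/N!$. More generally, for any function $f$,

$$
\mathbb E[f(x)\mathbf 1_\pi]=\tau\big(f(X_1,\dots,X_N)P_\pi\big).\tag{S6}
$$

Since $Y_i$ changes the partition while $\Pi$ does not, $\sum_cx_i^c(\psi^c_F)^2=(X_i\Pi)_{FF}=\bar w_C\Pi_{FF}$. This is the first identity in (6).

Let $Z=\sum_{i\in C}(x_i-\bar x_C)^2=\sum_{i\in C}(x_i-\bar x_C)x_i$. Substituting (4) for the last factor gives

$$
Z=\kappa\binom{|C|}2+\sum_{i\in C}(x_i-\bar x_C)\Big(w_i+\sum_{k\notin C}\frac\kappa{x_i-x_k}\Big).
$$

Multiply by $\psi_F^2$ and sum over $c$. By (S5), $(x_i-\bar x_C)\psi_F$ involves only forests with one edge fewer than $F$. The last bracket times $\psi_F$ involves only $F$ and forests with one edge more. In both cases the coefficients do not depend on $c$, so these contributions vanish by (S2). This gives the second identity in (6).

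We can also evaluate $\sum_cZ\psi_F^2$ by squaring (S5). The forests $F-e$ have distinct partitions, and $\sum_{i\in C}(Y_i)_{F,F-e}^2=\kappa$. The result is $\kappa\sum_{e\in F,\,e\subset C}\Pi_{F-e,F-e}$. Comparing the two evaluations gives (7).

## III. Finite $N$

We write $W=W_1$ and $Y=Y_1$, and use the norms $\|M\|_d=(\tau|M|^d)^{1/d}$.

### A. Moments

In a uniform permutation, the size of the cycle of $1$ is uniform on $\{1,\dots,N\}$. Given this cycle, the rest is a uniform permutation. A uniform permutation of $n$ elements has on average $1/b$ cycles of each size $b\le n$. In particular,

$$
\langle\tau f(W)\rangle=\frac1N\sum_{n=1}^N\langle f(\bar w_n)\rangle.\tag{S7}
$$

We also need the size of the hopping. Let $\pi'$ be obtained from $\pi$ by merging $A\ni i$ with $B$. For $u\in\mathcal S_\pi$, the vector $P_{\pi'}Y_iu$ consists of $ab$ copies of $u$ with disjoint supports, one for each edge between $A$ and $B$. Each copy is multiplied by $\pm\sqrt{\kappa b/(a(a+b))}$. Therefore

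$$
\|P_{\pi'}Y_iP_\pi\|_2^2=\frac{\kappa b^2}{a+b}\,{\rm Prob}(\pi).\tag{S8}
$$

Now expand $m_p=\langle\tau((W+Y)^p)\rangle$. A word with an odd number of $Y$'s changes the parity of the number of edges, so it has zero trace. A word with an odd number of $W$'s has zero mean. This proves the polynomial statement in Result 3.

The Hermite moments are $\tau(Y^2)=g(N-1)/N$ and $\tau(Y^4)=g^2(N-1)(2N-3)/N^2$, as follows from (S10) below at $w=0$. Moreover $\langle\bar w_n^2\rangle=v_0^2/n$ and $\langle\bar w_n^4\rangle=v_0^4(3n-2)/n^3$. With (S7), this gives $m_2$ and the first and last terms of (11).

The remaining part of $m_4$ is $\langle4\tau(W^2Y^2)+2\tau(WYWY)\rangle$. Each merger of $A\ni1$ with $B$ contributes the weight (S8) times $4\langle\bar w_A^2+\bar w_A\bar w_{A\cup B}+\bar w_{A\cup B}^2\rangle$. With $n=a+b$, the total is

$$
\frac{4\kappa v_0^2}N\sum_{1\le a<n\le N}\Big(1-\frac an\Big)\Big(\frac1a+\frac2n\Big)=\frac{4\kappa v_0^2}N\sum_{n=2}^Nh_{n-1}=4\kappa v_0^2(h_N-1).
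$$

This completes (11). Finally, (6) gives $\langle\sigma_1x_1\rangle=N^{-1}\sum_nv_0/n$, which completes (10).

### B. Energy and response

Let $\Phi_c(w)$ be the maximum of $w\cdot x-U(x)$ over the ordering $c$. Then $\nabla\Phi_c=x^c$ and $\Phi_c(0)=-U(y)$. By Result 1, $\mathbb E\,x^c(w)$ is linear in $w$. Integrating along a ray gives

$$
\mathbb E\,\Phi_c(w)=-U(y)+\tfrac12\mathbb E\,w\cdot x^c .
$$

On the other hand, the scalar product of (4) with $x$ gives $|x|^2=\kappa\binom N2+w\cdot x$. Hence

$$
\Phi_c(w)=\tfrac12w\cdot x^c-\tfrac\kappa2\tbinom N2+\kappa\sum_e\log|x^c_e| .
$$

Comparing the two formulas shows that $\mathbb E\sum_e\log|x_e|$ does not depend on $w$. This is the first identity in (12). Since the signs are exchangeable, we also obtain, for each fixed ordering and each real $t$,

$$
\langle\Phi_c(tw)\rangle=-U(y)+\tfrac12t^2v_0^2h_N.\tag{S9}
$$

By (S1), $\det(\mathcal H+(t-1)I)/\det\mathcal H$ is the mean of $t^{\#\text{clusters}}$ under (5). Result 1 then gives

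$$
\mathbb E\det\big(I+(t-1)\mathcal H^{-1}\big)=\frac{t(t+1)\cdots(t+N-1)}{N!}=\prod_{k=1}^N\Big(1+\frac{t-1}k\Big).
$$

Setting $t-1=-1/z$ gives the second identity in (12).

### C. Cauchy velocities

We have $W=\sum_jw_jM_j$ with $M_j\ge0$ and $\sum_jM_j=I$. For ${\rm Im}\,z>0$, the resolvent $(z-W-Y)^{-1}$ is therefore bounded and analytic on the region where all ${\rm Im}\,w_j\le0$. Each Cauchy average evaluates it at $w_j=-iv$. The result is $(z+iv-Y)^{-1}$, whose trace gives (13).

## IV. Large $N$ limit

### A. Leading order

We use the inequalities of Weyl and Lidskii [13]. The ordered eigenvalues of $W+Y$ and of $W$ differ by at most $\|Y\|_\infty\le2\sqrt g$. Together with (S7) and the central limit theorem at $n=uN$, this gives (14) when $Ng/v_0^2\to0$.

The mean absolute difference between the ordered eigenvalues of $W+Y$ and of $Y$ is at most $\|W\|_1$. By (S7), $\langle\|W\|_1\rangle\le2v_0/\sqrt N$. This is $o(\sqrt g)$ when $Ng/v_0^2\to\infty$, so the limit is the semi-circle law of the Hermite zeros.

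In the rest of this section $g$ and $v_0$ are fixed, and all expansions are coefficientwise in $1/z$. Each coefficient in (15) is an even polynomial in $v_0$, of degree bounded independently of $N$. We can therefore treat each power of $v_0$ separately. Define

$$
G_{sc}=\sum_{p\ge0}s_pz^{-p-1},\qquad\frac1r=\sum_{p\ge0}\mu_pz^{-p-1}.
$$

Since $r=z-2gG_{sc}$, we have $\mu_0=1$ and $\mu_p=2g\sum_{l=0}^{p-2}s_l\mu_{p-2-l}$ for $p\ge1$.

### B. Orders $v_0^0$ and $v_0^2$

Let $\mathcal G=\sum_i(z-x_i)^{-1}$. Multiplying the $i$-th equation in (4) by $(z-x_i)^{-1}$ and summing gives

$$
z\mathcal G-N-\frac gN(\mathcal G^2+\mathcal G')=\sum_i\frac{w_i}{z-x_i}.\tag{S10}
$$

Expand $\mathcal G=\sum_dv_0^d\mathcal G_d$ at fixed $N$. At order zero, (S10) determines the coefficients of $\mathcal G_0/N$ recursively as polynomials in $1/N$. It gives

$$
\mathcal G_0=NG_{sc}+\frac{gG_{sc}'}r+O(1/N)=NG_{sc}-\frac{z-r}{2r^2}+O(1/N).\tag{S11}
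$$

Let $L=z-(2g/N)\mathcal G_0-(g/N)\partial_z$. This operator acts triangularly on series in $1/z$, and $L^{-1}=r^{-1}+O(1/N)$ on any fixed number of coefficients. Since $x=y+v_0\mathcal H(y)^{-1}\sigma+O(v_0^2)$, the next two orders of (S10) read

$$
L\mathcal G_1=\sum_i\frac{\sigma_i}{z-y_i},\qquad L\langle\mathcal G_2\rangle=\frac gN\langle\mathcal G_1^2\rangle-Q',\qquad Q=\sum_i\frac{(\mathcal H(y)^{-1})_{ii}}{z-y_i}.
$$

By independence of the signs, $(g/N)\langle\mathcal G_1^2\rangle\to-gG_{sc}'/r^2=(z-r)/(2r^3)$.

To compute $Q$, we use a known fact [4,2]: the eigenvector of $\mathcal H(y)$ with eigenvalue $k$ has components proportional to $H_{N-k}(\xi_i)/H_{N-1}(\xi_i)$. By the Hermite recurrence, ${\rm diag}(y)$ becomes in the normalized eigenbasis a tridiagonal matrix $J$, with zero diagonal and $J_{k,k+1}^2=g(1-k/N)$. The coefficient of $z^{-p-1}$ in $Q$ is thus $\sum_k(J^p)_{kk}/k$. It vanishes for odd $p$.

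For even $p$, the number $\mu_p$ counts closed walks of length $p$ on $\mathbb Z$, with weight $g^{p/2}$. Let $\nu_{p,k}$ be the weight of those which start at $k$ and touch $0$. It vanishes for $k>p/2$, and the reflection principle gives

$$
\sum_p\nu_{p,k}z^{-p-1}=\frac{\zeta^k}r,\qquad\zeta=\frac{z-r}{z+r}.
$$

A closed walk crosses each bond an even number of times. Hence, uniformly in $k$,

$$
(J^p)_{kk}=(\mu_p-\nu_{p,k})(1-k/N)^{p/2}+O(1/N).
$$

The boundary at $N$ causes no difficulty, since both sides are $O(1/N)$ for $p\ge2$ and $k>N-p$. Summing with weight $1/k$, we get

$$
Q=\frac{h_N+\log(1-\zeta)}r+\int_0^1\frac{dt}t\Big(\frac1{\sqrt{r^2+4gt}}-\frac1r\Big)+o(1).
$$

Here $1-\zeta=2r/(z+r)$, and the integral equals $(2/r)\log\frac{2r}{z+r}$. Therefore

$$
\langle\mathcal G_2\rangle=\frac{zh_N}{r^4}+\frac{z-r}{2r^4}-\frac3r\,\partial_z\Big(\frac1r\log\frac{2r}{z+r}\Big)+o(1).\tag{S12}
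$$

Equations (S11) and (S12) give the terms of orders $v_0^0$ and $v_0^2$ in (15).

### C. Small clusters

The higher orders are dominated by forests in which particle $1$ belongs to a cluster of bounded size. Fix $K$. For $A\ni1$ with $|A|\le K$, let $P_A$ project on the forests having $A$ as a cluster, and put $\tau_A=\tau(P_A)$. These projectors are mutually orthogonal, and their sum $P$ satisfies $\tau(P)=K/N$. We claim that, for each fixed $p$,

$$
\|PY^pP-\mu_pP\|_1=o(1/N).\tag{S13}
$$

Below, implicit constants depend only on $K$, $p$ and $g$. The $Y_i$ commute, by Result 2 at $w=0$.

*Two estimates.* By (S6) and the second identity in (6), both at $w=0$,

$$
\|(Y_j^p-Y^p)P_A\|_2^2=O(\tau_A/N)\qquad\text{for }j\in A.\tag{S14}
$$

For $k\notin A$, the matrix $Y_k$ can destroy the cluster $A$ only by merging it with the cluster $B$ of $k$. By (S8), the particles of a given $B$ contribute at most $\kappa a^2{\rm Prob}(\pi)$ to $\sum_{k\notin A}\|(1-P_A)Y_kP_A\|_2^2$. Given $A$, the mean number of other clusters is $h_{N-a}$. Also $\|[P_A,Y_k]\|_2^2=2\|(1-P_A)Y_kP_A\|_2^2$. The Leibniz rule and $\|Y_k\|_\infty\le2\sqrt g$ then give

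$$
\sum_{k\notin A}\|[P_A,Y_k^p]\|_2^2=O(\tau_Ah_N/N).\tag{S15}
$$

*Off-diagonal blocks.* Let $A\ne A'$. After transposing the block if necessary, there is some $k\in A'\setminus A$, and

$$
P_{A'}Y^pP_A=P_{A'}(Y^p-Y_k^p)P_A+P_{A'}[Y_k^p,P_A].
$$

Sum the squared norms of the first term over $A$ at fixed $(A',k)$, and use (S14). Sum those of the second term over $A'$ at fixed $(A,k)$, and use (S15). The off-diagonal part of $PY^pP$ then has squared $2$-norm $O(h_N/N^2)$. Its $1$-norm is at most $\|P\|_2$ times its $2$-norm, hence $O(\sqrt{h_N}\,N^{-3/2})$.

*Diagonal blocks.* Let $D_{jk}=(Y_j-Y_k)^{-1}$. Equation (4) at $w=0$ reads $Y_j=\kappa\sum_{k\ne j}D_{jk}$. For $p\ge1$, multiply it by $Y_j^{p-1}$ and sum over $j\in A$. The pairs inside $A$ combine into polynomials. Thus, in operator norm,

$$
\sum_{j\in A}Y_j^p=\kappa\sum_{j\in A,\,k\notin A}\Big(\sum_{l=0}^{p-2}Y_k^lY_j^{p-2-l}+Y_k^{p-1}D_{jk}\Big)+O(1/N).\tag{S16}
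$$

The full sum $\sum_kY_k^l$ is the scalar $\sum_ky_k^l$, so $\kappa\sum_{k\notin A}Y_k^l=2gs_l+O(1/N)$.

Next, $P_AD_{jk}P_A=0$ for $j\in A$ and $k\notin A$. Indeed, suppose that $A$ is a cluster of both $F$ and $F'$. Then $\sum_c\psi_F^c\psi_{F'}^c/(x_j^c-x_k^c)$ is proportional to $\Pi_{F+\{j,k\},F'}$, which vanishes. It follows that

$$
P_AY_k^{p-1}D_{jk}P_A=[P_A,Y_k^{p-1}]\,D_{jk}P_A .
$$

Since $\kappa\sum_{k\ne j}(y_j-y_k)^{-2}\le\mathcal H(y)_{jj}\le N$, we have $\sum_{k\notin A}\|\kappa D_{jk}P_A\|_2^2\le2g\tau_A$. By Cauchy–Schwarz and (S15), the terms of (S16) containing $D_{jk}$, placed between two factors $P_A$, have total $1$-norm $O(\tau_A\sqrt{h_N/N})$.

In the other terms, (S14) lets us replace $Y_j$ by $Y$ at a cost $O(\tau_A/\sqrt N)$. We obtain, in $1$-norm and uniformly in $A$,

$$
P_AY^pP_A=2g\sum_{l=0}^{p-2}s_l\,P_AY^{p-2-l}P_A+o(\tau_A).
$$

This is the recursion for $\mu_p$. By induction, $P_AY^pP_A=\mu_pP_A+o(\tau_A)$. Summing over $A$ and adding the off-diagonal part proves (S13).

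### D. Orders $v_0^d$ with $d\ge4$

Let $d\ge4$ be even and $R=(z-Y)^{-1}$. The term of order $v_0^d$ in $G_N$ is

$$
\langle\tau(R(WR)^d)\rangle=-\frac1d\,\partial_z\langle\tau((WR)^d)\rangle .
$$

Each coefficient of $\tau((WR)^d)$ is a finite sum of traces $\tau(WY^{p_1}\cdots WY^{p_d})$. By Hölder's inequality [13], replacing every $W$ by $WP$ changes such a trace by $O(\|W-WP\|_d\|W\|_d^{d-1})$. By (S7) and a second use of Hölder's inequality, the mean of this error is at most a constant, independent of $K$, times

$$
\frac1N\Big(\sum_{n>K}\langle\bar w_n^d\rangle\Big)^{1/d}.
$$

The series converges because $\langle\bar w_n^d\rangle=O(n^{-d/2})$.

The matrix $WP=PWP$ has operator norm at most $v_0$. By (S13), each factor $PY^{p_i}P$ may now be replaced by $\mu_{p_i}P$ at a cost $o(1/N)$. Letting $N\to\infty$ and then $K\to\infty$ gives

$$
N\langle\tau((WR)^d)\rangle\longrightarrow r^{-d}\sum_{n\ge1}\langle\bar w_n^d\rangle .
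$$

Since $-\frac1d\partial_zr^{-d}=zr^{-d-2}$, this is the term of order $v_0^d$ in (15). Result 4 is proved.

## V. Nonzero tumbling rate

Fix the ordering $x_1<\dots<x_N$, order $y$ likewise, and drop the index $c$. Since $\mathcal H\ge I$, we have $|\nabla U|^2\ge2(U-U(y))$, and therefore

$$
\dot U\le\tfrac12Nv_0^2-(U-U(y)).
$$

The compact set $\{U\le U(y)+Nv_0^2/2\}$ is thus invariant, and it contains no collision. Two trajectories driven by the same noise approach each other at least as fast as $e^{-t}$. So there is a unique stationary state, supported in this set. In this section $\langle\cdots\rangle$ denotes its average.

Define $\eta$ by $\langle w\cdot x\rangle=\eta v_0^2h_N$, which is the first identity in (16). Stationarity of $|x|^2$ gives $\langle|x|^2\rangle=\kappa\binom N2+\langle w\cdot x\rangle$, which is the second. The energy $U-w\cdot x$ decreases at rate $|\dot x|^2$ between tumbles, and it jumps by $2w_ix_i$ when particle $i$ tumbles. Hence $\langle|\dot x|^2\rangle=2\gamma\langle w\cdot x\rangle$, which is the third.

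To bound $\eta$, write $\langle U(x)\rangle-U(y)=\epsilon\,v_0^2h_N$. We have three inequalities.

1. Stationarity of $|x-y|^2$ gives $\langle(x-y)\cdot\nabla U(x)\rangle=\langle w\cdot x\rangle$. By convexity, $\epsilon\le\eta$.

2. By definition, $\Phi(\eta w)\ge\eta\,w\cdot x-U(x)$. Averaging with (S9) gives $\epsilon\ge\eta^2/2$.

3. Since $\mathcal H\ge I$, we have $\Phi(w)\le w\cdot x-U(x)+\frac12|w-\nabla U(x)|^2$. Averaging with (S9) gives $\frac12\le\eta-\epsilon+\gamma\eta$.

The first two imply $0\le\eta\le2$. The last two imply $(\eta-1)^2\le2\gamma\eta$. Together these give (17), and Result 5 is proved.

Finally, let $x^*(w)$ be the ordered fixed point for the current velocities. Strong convexity gives $|x-x^*(w)|\le|\dot x|$, so

$$
\langle|x-x^*(w)|^2\rangle\le4\gamma v_0^2h_N .
$$

As $\gamma\to0$ at fixed $N$, the stationary state therefore converges to the uniform mixture of the $2^N$ fixed points used in the main text.
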